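# The Limits of Frequency-Based Lookahead Tuning Through Lonely Runners

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by tuning Lookahead from the oscillation frequencies of a game. The setting is Lookahead over gradient descent, with fixed hyperparameters $(k,\alpha,\gamma)$, on an unconstrained bilinear game with an invertible $n\times n$ matrix. For every such game, the infimum of the contraction factor per round is exactly $\cos(\pi\,\mathrm{ML})$, where $\mathrm{ML}$ is the maximum loneliness of runners whose speeds are the frequencies. Hence no tuning beats $\cos\frac{\pi}{n+1}$ on $\mathrm{diag}(1,\dots,n)$, and this game is a worst case if and only if the Lonely Runner Conjecture holds for $n$ speeds. Per gradient evaluation, with unrestricted step size, the infimum is exactly $\sqrt{(\kappa^2-1)/(\kappa^2+1)}$, where $\kappa$ is the condition number. Finally, with unrestricted $k$, it is NP-hard to distinguish games with optimal per-round factor at most $1-n^{-\varepsilon}$ from games where it is at least $1-n^{-2+\varepsilon}$, even given the exact frequencies. The exponent 2 is optimal.

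## 1 Introduction

In zero-sum games, gradient descent (GD) tends to spiral around an equilibrium. Lookahead (Zhang et al., 2019; Chavdarova et al., 2021) counters this cheaply. Each *round* takes $k$ steps of size $\gamma$ and keeps a fraction $\alpha$ of the total displacement.

Sanyal and Chavdarova (2025) ask whether the players' oscillation frequencies can guide the joint choice of these hyperparameters. By applying the Laplace transform to a high-resolution differential equation, they obtain the criterion $\alpha<(k-1)/k$ for bilinear games. This criterion describes stability at small step sizes, but it does not rank the stable choices. One might hope that finer models and better frequency estimates would keep producing better tunings. We therefore ask:

> *If every frequency is known exactly, how fast can Lookahead be made, and can the best tuning be found?*

We work with the exact discrete dynamics, so our lower bounds apply to tuning rules derived from models of any resolution.

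**Contributions.** All results concern bilinear games with GD as the base optimizer.

- We prove that no Lookahead round contracts more than a suitable midpoint average along the exact gradient flow. The comparison holds at all frequencies simultaneously (Theorem 1).
- We compute the optimal factor per round for every game (Theorem 2). Identifying the worst game in each dimension is the lonely runner problem (Corollary 3).
- We compute the optimal factor per gradient evaluation for every game, allowing all $\gamma>0$. It depends only on the two extreme frequencies (Theorem 5).
- With no cap on $k$, we prove that the optimal per-round progress is NP-hard to approximate within $n^{2-\varepsilon}$ (Theorem 6). A random step size comes within $O(n^2)$ of it, using only $n$ and bounds on the spectrum (Proposition 4).

**Related works.** Ha and Kim (2022) give spectral conditions under which Lookahead stabilizes or accelerates a base method. Pethick et al. (2023) analyze $k=2$ beyond bilinear games. Closest to our question, Sanyal et al. (2026) use the same discrete multiplier as we do. They select $(k,\alpha)$ by placing the dominant mode near phase opposition and balancing its amplitude. Those two quantities also organize our proof of Theorem 1, but their work does not determine the optimum over all modes and hyperparameters.

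The lower bounds of Azizian et al. (2020) and Ibrahim et al. (2020) cover broader families of methods and are worst-case over a class of games. Ours hold for each game and are exact. For optimistic GD, which has one hyperparameter, an exact optimal rate is due to de Montbrun and Renault (2022).

The lonely runner problem originates with Wills (1968) and Cusick (1973); see the survey of Perarnau and Serra (2024). Lagarias (1985) proved NP-completeness for simultaneous Diophantine approximation, where multiples must be *close* to integers. We know of no earlier hardness result for maximum loneliness, nor of an earlier link between it and Lookahead.

## 2 Preliminaries

For $x\in\mathbb R$, the symbol $\|x\|$ denotes the distance from $x$ to the nearest integer.

**Problem.** Consider

$$\min_{\mathbf x\in\mathbb R^n}\max_{\mathbf y\in\mathbb R^n}\ \mathbf x^\top\mathbf A\mathbf y, \tag{BG}$$

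where $\mathbf A$ has singular values $0<\sigma_1\le\dots\le\sigma_n$ and condition number $\kappa=\sigma_n/\sigma_1$. Write $\mathbf z=(\mathbf x,\mathbf y)$ and $F(\mathbf z)=(\mathbf A\mathbf y,-\mathbf A^\top\mathbf x)$. Under the flow $\dot{\mathbf z}=-F(\mathbf z)$, both players oscillate with frequencies $\sigma_j$.

**Optimization method.** A *tuning* consists of an integer $k\ge1$, a weight $\alpha\in[0,1]$ and a step size $\gamma>0$. One round is

$$\mathbf z\leftarrow(1-\alpha)\mathbf z+\alpha(\mathrm{Id}-\gamma F)^k\mathbf z. \tag{LA}$$

**Frequency response.** In singular-vector coordinates, a GD step multiplies $x_j+iy_j$ by $1+i\gamma\sigma_j$. A round therefore multiplies it by $\mu(\gamma\sigma_j)$, where

$$\mu(\theta)=1-\alpha+\alpha(1+i\theta)^k.$$

The criterion $\alpha<(k-1)/k$ is visible in the expansion $|\mu(\theta)|^2=1-\alpha k(k-1-\alpha k)\theta^2+O(\theta^4)$. Define

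$$\rho=\max_j|\mu(\gamma\sigma_j)|,\qquad \rho^\star(\mathbf A)=\inf_{k,\alpha,\gamma}\rho .$$

The coordinates are orthonormal, so $m$ rounds have operator norm exactly $\rho^m$.

**Lonely runners.** The *maximum loneliness* of the speeds $\sigma=(\sigma_1,\dots,\sigma_n)$ is

$$\mathrm{ML}(\sigma)=\sup_{t>0}\ \min_j\|t\sigma_j\|.$$

It is unchanged when all speeds are scaled by the same factor. The Lonely Runner Conjecture for $n$ speeds asserts that $\mathrm{ML}(\sigma)\ge1/(n+1)$ for all positive $\sigma$.

## 3 General-$(\alpha,k)$ Lower Bound on the Frequency Response

**Theorem 1 (Cosine lower bound).** *For every $k\ge1$ and $\alpha\in[0,1]$ there is $\tau\ge0$ such that*

$$\big|1-\alpha+\alpha(1+i\theta)^k\big|\ \ge\ |\cos(\tau\theta/2)|\qquad\text{for all }\theta\in\mathbb R.$$

The proof is in Appendix B.

**Interpretation.** Call a round *ideal* if it follows the exact flow for time $T$ and then averages the two endpoints with equal weights. Its multiplier has modulus $|\cos(T\sigma/2)|$. Theorem 1 says that the ideal round with $T=\tau\gamma$ ends at least as close to the equilibrium as (LA), on every bilinear game and from every starting point.

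The difficulty is that finite steps distort phases: GD rotates a mode by $k\arctan(\gamma\sigma)$, which is nonlinear in $\sigma$. A tuning could use this distortion to break resonances between frequencies. The theorem shows that the accompanying growth in amplitude always cancels the benefit.

## 4 Lookahead for BG: Optimal Rates & Hardest Games

**Theorem 2 (Optimal factor per round).** *For every game* (BG),

$$\rho^\star(\mathbf A)=\cos\big(\pi\,\mathrm{ML}(\sigma)\big).$$

*The infimum is approached with $\alpha=1/2$, $\gamma\to0$ and $k\to\infty$.*

**Corollary 3 (Hardest games).** *For every $n\ge1$:*

1. *$\rho^\star(\mathrm{diag}(1,\dots,n))=\cos\frac{\pi}{n+1}$.*
2. *Every invertible $n\times n$ matrix satisfies $\rho^\star(\mathbf A)\le\cos\frac{\pi}{2n}$.*
3. *The bound $\rho^\star(\mathbf A)\le\cos\frac{\pi}{n+1}$ holds for all such matrices if and only if the Lonely Runner Conjecture holds for $n$ speeds.*

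**Interpretation.** Each mode is a runner on a circular track. A mode that is back at the start when averaging occurs is not damped, so the best time to average is when all runners are far from the start.

On $\mathrm{diag}(1,\dots,n)$, any fixed tuning needs at least $(2/\pi^2-o(1))\,n^2\log(1/\varepsilon)$ rounds to guarantee relative error $\varepsilon$. This game is a worst case for $n\le6$ (Barajas and Serra, 2008). Recent computer-assisted work, most recently by Allikvere (2026), extends the range to $n\le14$.

The optimum depends on the arithmetic of the whole spectrum. For example, $\mathrm{diag}(1,2)$ has $\rho^\star=1/2$, while the worse-conditioned $\mathrm{diag}(1,3)$ has $\rho^\star=0$.

The worst-case order $1-\Theta(n^{-2})$ can be reached without knowing the individual frequencies.

**Proposition 4 (Random tuning).** *Suppose all $\sigma_j$ lie in $[a,b]$, with $a>0$. Put $\eta=1/(20n)$ and draw $t$ uniformly from $[\eta/a,2\eta/a]$. Take $\alpha=1/2$, $k\ge32(b/a)^2$ and $\gamma=2\pi t/k$. With probability at least $1/2$, we have $\rho\le1-1/(200n^2)$.*

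Appendix C proves these three statements.

### 4.1 Counting Gradient Evaluations

A round costs $k$ gradient evaluations, so the factor per evaluation is $\rho^{1/k}$.

**Theorem 5 (Optimal factor per gradient).** *For every game* (BG) *and every tuning with $\rho<1$,*

$$k^2\rho\ \ge\ (\kappa^4-1)(1-\rho)^2.$$

*Moreover,*

$$\inf_{k,\alpha,\gamma}\rho^{1/k}=\sqrt{\frac{\kappa^2-1}{\kappa^2+1}}.$$

*The infimum is approached with $k=2$, $\alpha\gamma^2=2/(\sigma_1^2+\sigma_n^2)$ and $\gamma\to\infty$.*

The proof is in Appendix D.

**Interpretation.** Under this cost, knowing the interior frequencies gains nothing. Even on a game with $\rho^\star=0$, a round that halves the error needs $k\ge\sqrt{(\kappa^4-1)/2}$. The optimal limit is gradient descent on $\frac12|F|^2$, that is, Hamiltonian descent (Balduzzi et al., 2018).

## 5 Hardness of Tuning from Exact Frequencies

**Theorem 6 (Optimal inapproximability).** *Fix $\varepsilon\in(0,1/2)$. The input is $\mathbf A=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$, with positive integer entries written in binary. The following hold even when $\kappa\le n^{c}$, for a constant $c=c(\varepsilon)$.*

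1. *It is NP-hard to distinguish $\mathrm{ML}(\sigma)\ge n^{-\varepsilon}$ from $\mathrm{ML}(\sigma)\le n^{-1+\varepsilon}$.*
2. *It is NP-hard to distinguish $\rho^\star\le1-n^{-\varepsilon}$ from $\rho^\star\ge1-n^{-2+\varepsilon}$.*
3. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time rule can, on every input with $\rho^\star\le1-n^{-\varepsilon}$, return with probability at least $1/2$ a rational tuning with $\rho\le1-n^{-2+\varepsilon}$. Here $k$ is unrestricted and written in binary.*

The proof is in Appendix E.

**Interpretation.** The exponents are optimal because $1/(2n)\le\mathrm{ML}\le1/2$ always holds. Suppose an efficient rule receives the exact spectrum and is promised that a very good tuning exists. Unless $\mathrm{NP}=\mathrm{RP}$, its worst-case guarantee on $1-\rho$ still cannot beat that of Proposition 4 by a fixed power of $n$.

## 6 Discussion

On bilinear games, the joint selection problem for Lookahead has an exact answer under both costs. Frequencies can greatly reduce the number of averaging rounds, up to the limit set by their maximum loneliness. They improve the rate per gradient only through $\sigma_1$ and $\sigma_n$.

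The results have three restrictions.

- Corollary 3 concerns fixed tunings. Ideal rounds with $T=\pi,\pi/2,\pi/4,\dots$ solve $\mathrm{diag}(1,\dots,n)$ in $\lceil\log_2(n+1)\rceil$ rounds. Theorem 1 still applies to each round of any schedule.
- The lower bounds of Theorem 5 remain valid under a cap on $\gamma$, but the matching construction uses $\gamma\to\infty$.
- The good tunings constructed for Theorem 6 have exponentially large $k$. We claim no hardness under a polynomial cap on $k$.

## References

- J. Allikvere. Fourteen and fifteen lonely runners. arXiv:2609.02604, 2026.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- W. Azizian, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of games. *AISTATS*, 2020.
- D. Balduzzi et al. The mechanics of $n$-player differentiable games. *ICML*, 2018.
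- J. Barajas, O. Serra. The lonely runner with seven runners. *Electron. J. Combin.*, 2008.
- T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret, M. Jaggi. Taming GANs with Lookahead-Minmax. *ICLR*, 2021.
- T. Cusick. View-obstruction problems. *Aequationes Math.*, 1973.
- É. de Montbrun, J. Renault. Optimistic gradient descent ascent in zero-sum and general-sum bilinear games. arXiv:2208.03085, 2022.
- J. Ha, G. Kim. On convergence of Lookahead in smooth games. *AISTATS*, 2022.
- A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
- J. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.*, 1985.
- G. Perarnau, O. Serra. The Lonely Runner Conjecture turns 60. arXiv:2409.20160, 2024.
- T. Pethick, W. Xie, V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. *NeurIPS*, 2023.
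- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- A. Sanyal, T. Chavdarova. Understanding Lookahead dynamics through Laplace transform. arXiv:2506.13712, 2025.
- A. Sanyal, B. Sidahmed, R. Burkholz, T. Chavdarova. Frequency-based hyperparameter selection in games. *AISTATS*, 2026.
- J. Wills. Zur simultanen homogenen diophantischen Approximation I. *Monatsh. Math.*, 1968.
- M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

## Appendix A Additional Preliminaries

**Three elementary inequalities.** We use

$$\cos\frac{\pi y}{2}\le\frac{5(1-y^2)}{5+y^2}\le1-y^2\qquad(0\le y\le1), \tag{1}$$

$$\Big|\cos\frac{\pi y}2\Big|\le y^2-1\qquad(y\ge1), \tag{2}$$

$$v^2\cosh v\le\tfrac{11}{9}\sinh^2v\qquad(v\in\mathbb R). \tag{3}$$

For (1), the cosine product formula and $\sum_{l\ge1}(2l+1)^{-2}=\pi^2/8-1>1/5$ give $\cos(\pi y/2)\le(1-y^2)e^{-y^2/5}$. For (2), use $|\cos(\pi y/2)|\le\frac\pi2(y-1)$.

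For (3), the Taylor series of the right side minus the left side begins with

$$v^2\Big(\tfrac29-\tfrac5{54}v^2+\tfrac{41}{3240}v^4\Big).$$

The bracket is a quadratic in $v^2$ with negative discriminant. For $m\ge4$, the coefficient of $v^{2m}$ is positive because $2^{2m-1}\ge2m(2m-1)$.

**Amplitude and real part.** For $u=\theta^2$, put

$$G(u)=(1+u)^{k/2},\qquad N(u)=1-\mathrm{Re}(1+i\theta)^k,\qquad C=\binom k2 .$$

Then $\mathrm{Re}\,\mu=1-\alpha N$ and $N\le1+G$. The function $G$ is convex for $k\ge2$, and $N(u)=Cu$ for $k\in\{2,3\}$.

**Lemma 7.** *Let $k\ge4$ and $u_\pi=\tan^2(\pi/k)$. Then $N(u_\pi)=1+G(u_\pi)$, and*

$$N(u)\le Cu\Big(1-\frac{(k-2)(k-3)}{18}\,u\Big)\qquad(0\le u\le u_\pi).$$

*Proof.* At $u_\pi$, the argument of $(1+i\sqrt u)^k$ is $\pi$, which gives the equality.

The bound $\tan x\le x/(1-2x/\pi)$ on $[0,\pi/2)$ gives $(k-2)^2u_\pi\le\pi^2$. Write $N=a_1-a_2+a_3-\cdots$ with $a_j=\binom k{2j}u^j$. For $j\ge2$,

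$$a_{j+1}\le\frac{(k-2)^2u}{30}\,a_j\le\frac{a_j}{3}.$$

Hence $N\le a_1-\frac23a_2$, which is the claim. ∎

## Appendix B Proof of Theorem 1

By symmetry, assume $\theta\ge0$. If $k=1$ or $\alpha\in\{0,1\}$, then $|\mu|\ge1$ and any $\tau$ works. If $k\in\{2,3\}$, then $|\mu|\ge|1-\alpha C\theta^2|$, so $\tau=\pi\sqrt{\alpha C}$ works by (1) and (2).

Now let $k\ge4$ and $0<\alpha<1$. Abbreviate $G=G(\theta^2)$ and set

$$g=\log G,\qquad\varphi=k\arctan\theta,\qquad G_0=\frac{1-\alpha}{\alpha},\qquad g_0=\log G_0,\qquad h=|g-g_0|.$$

Thus $\mu=1-\alpha+\alpha Ge^{i\varphi}$ and $\alpha=1/(1+G_0)$. If $\alpha<1/2$, let $\theta_0>0$ be the point where $G=G_0$. Otherwise let $\theta_0=0$.

### B.1 Amplitude Mismatch & Phase Distortion

The first lemma says how much phase error a given amplitude mismatch can absorb.

**Lemma 8.** *If $\delta\in\mathbb R$ satisfies*

$$\delta^2\le8\alpha(G-1)\sinh^2(h/2), \tag{4}$$

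*then $|\mu|\ge|\cos\frac{\varphi+\delta}2|$.*

*Proof.* Let $P=1+\alpha(G-1)\ge1$. Since $|1-\alpha-\alpha G|=P\tanh(h/2)$,

$$|\mu|^2=P^2\Big(\cos^2\frac\varphi2+\tanh^2\frac h2\,\sin^2\frac\varphi2\Big).$$

If $h=0$, then $\delta=0$ and the claim follows. Otherwise, the addition formula and Cauchy–Schwarz give

$$\cos^2\frac{\varphi+\delta}2\le\frac{|\mu|^2}{P^2}\Big(\cos^2\frac\delta2+\coth^2\frac h2\,\sin^2\frac\delta2\Big)=\frac{|\mu|^2}{P^2}\Big(1+\frac{\sin^2(\delta/2)}{\sinh^2(h/2)}\Big).$$

By (4), the last bracket is at most $1+2\alpha(G-1)\le P^2$. ∎

The second lemma bounds the phase error by the growth in amplitude. Define

$$f(\theta)=\frac{\arctan\theta}{\theta},\qquad b(\theta)=\sqrt{\frac{\log(1+\theta^2)}{2\theta^2}}=\frac{\sqrt{g/k}}{\theta},$$

with $f(0)=1$ and $b(0)=1/\sqrt2$. Both functions are decreasing.

**Lemma 9.** *For $0\le\theta\le\theta'$,*

$$0\le k\big(f(\theta)-f(\theta')\big)\le b(\theta)\big(g(\theta')-g(\theta)\big).$$

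*Proof.* Put $\psi=\arctan\theta$ and $Y=\sqrt{-\log\cos\psi}=\sqrt{g/k}$. For $\theta>0$, differentiation gives

$$\frac{-kf'(\theta)}{g'(\theta)}=\frac{\psi-\sin\psi\cos\psi}{\theta\sin^2\psi}.$$

By the AM–GM inequality,

$$\frac{d}{d\psi}\big(Y\sin^2\psi\big)=\sin^2\psi\Big(2Y\cot\psi+\frac{\tan\psi}{2Y}\Big)\ge2\sin^2\psi=\frac d{d\psi}\big(\psi-\sin\psi\cos\psi\big).$$

Both functions vanish at $\psi=0$, so $\psi-\sin\psi\cos\psi\le Y\sin^2\psi$. Hence $-kf'\le b\,g'$. Integrate, using that $b$ decreases. ∎

### B.2 The Case $G_0\le2k^2/3$

Take $\tau=kf(\theta_0)$ and

$$\delta=\tau\theta-\varphi=k\theta\big(f(\theta_0)-f(\theta)\big).$$

By Lemma 8, it suffices to verify (4). Note that the right side of (4) is at least $2\alpha(G-1)h^2$.

*(a) $\alpha\ge1/2$.* Here $\theta_0=0$ and $h\ge g$, so Lemma 9 gives $\delta^2\le\theta^2h^2/2$. Also $2\alpha(G-1)\ge\theta^2$, and (4) follows.

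*(b) $\alpha<1/2$ and $\theta\ge\theta_0$.* Lemma 9 and the convexity of $G$ in $\theta^2$ give

$$\delta^2\le\frac{\theta^2}{\theta_0^2}\,\frac{g_0}{k}\,h^2,\qquad 2\alpha(G-1)\ge\frac{\theta^2}{\theta_0^2}\,2\alpha(G_0-1)=\frac{\theta^2}{\theta_0^2}\,2\tanh\frac{g_0}2 .$$

Now (4) follows from $\frac{g_0}2\coth\frac{g_0}2\le1+\frac{g_0}2\le1+\log k\le k$.

*(c) $\alpha<1/2$ and $\theta<\theta_0$.* Lemma 9 gives $\delta^2\le gh^2/k$. We also have

$$G-1\ge g\sqrt G,\qquad \frac1\alpha\le G+G_0=2\sqrt{GG_0}\,\cosh\frac h2.$$

Using (3) and $\sqrt{2/3}<9/11$,

$$8\alpha(G-1)\sinh^2\frac h2\ \ge\ \frac{4g\sinh^2(h/2)}{\sqrt{G_0}\,\cosh(h/2)}\ \ge\ \frac{9gh^2}{11\sqrt{G_0}}\ \ge\ \frac{gh^2}k.$$

### B.3 The Case $G_0>2k^2/3$

Put $u_0=\theta_0^2=G_0^{2/k}-1$. Here $G_0>10$ and $g_0>2$. We first establish

$$\text{(i) }5Cu_0\le6(1+G_0),\qquad\text{(ii) }(k-2)(k-3)u_0\ge\tfrac{18}5,\qquad\text{(iii) }\alpha u_0G'(u_0)\ge1.$$

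*Proof of (i).* We must show $\Xi(G_0)\ge0$ for the convex function

$$\Xi(X)=1+X-\tfrac5{12}k(k-1)\big(X^{2/k}-1\big).$$

It suffices that $\Xi$ and $\Xi'$ are nonnegative at $X_k=2k^2/3$. The sequence $r_k=X_k^{2/k}$ decreases for $k\ge4$, since $\log X_k>2$. The inequality $\Xi(X_k)\ge0$ reads

$$r_k\le1+\frac{8k^2+12}{5k(k-1)},$$

and is verified by this table.

| $k$ | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|
| $r_k$ is less than | 3.27 | 3.09 | 2.89 | 2.71 | 2.56 |
| the right side is at least | 3.33 | 3.12 | 3 | 2.92 | 2.6 |

Finally, $\Xi'(X_k)=1-\frac{5(k-1)}{4k^2}r_k\ge1-\frac{15}{64}\cdot3.27>0$.

*Proof of (ii).* For $k=4$, we have $u_0=\sqrt{G_0}-1>2$. For $k\ge5$, we have $u_0\ge2g_0/k>4/k$ and $4(k-2)(k-3)/k\ge24/5$.

*Proof of (iii).* The function $p(1-e^{-g_0/p})$ increases in both $p$ and $g_0$. Therefore

$$\alpha u_0G'(u_0)=(1-\alpha)\,\frac k2\big(1-e^{-2g_0/k}\big)\ge\frac{10}{11}\cdot2(1-e^{-1})>1.$$

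Now take $\tau=\pi/\theta_0$ and $y=\theta/\theta_0$. For $y\ge1$, convexity and (iii) give

$$|\mu|\ge\alpha(G-G_0)\ge y^2-1,$$

and (2) finishes this range.

For $y\le1$, we claim that

$$N(u)\le U(u):=\frac{6(1+G_0)\,u}{5u_0+u}\qquad(0\le u\le u_0).$$

When $u\le\min(u_\pi,u_0)$, Lemma 7, (ii) and (i) give

$$N(u)\le Cu\Big(1-\frac u{5u_0}\Big)\le\frac{5Cu_0\,u}{5u_0+u}\le U(u).$$

If $u_\pi<u_0$, then $1+G\le U$ holds at $u_\pi$, where $N=1+G$, and holds with equality at $u_0$. Since $G$ is convex and $U$ is concave, $N\le1+G\le U$ throughout $[u_\pi,u_0]$. This proves the claim.

By (1),

$$|\mu|\ge1-\alpha N(u)\ge1-\frac{6y^2}{5+y^2}=\frac{5(1-y^2)}{5+y^2}\ge\cos\frac{\pi y}2 .$$

This completes the proof of Theorem 1. ∎

## Appendix C Analysis per Round

**Proof of Theorem 2.** Given a tuning, take $\tau$ from Theorem 1 and put $t=\tau\gamma/(2\pi)$. Then

$$\rho\ge\max_j|\cos(\pi t\sigma_j)|=\cos\big(\pi\min_j\|t\sigma_j\|\big)\ge\cos(\pi\,\mathrm{ML}(\sigma)).$$

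Conversely, fix $t>0$ and take $\alpha=1/2$, $\gamma=2\pi t/k$. From $|1+i\theta-e^{i\theta}|\le\theta^2/2$ we obtain

$$|(1+i\theta)^k-e^{ik\theta}|\le(1+\theta^2/2)^k-1\le e^{k\theta^2/2}-1.$$

Hence

$$\rho\le\cos\big(\pi\min_j\|t\sigma_j\|\big)+\tfrac12\big(e^{2\pi^2t^2\sigma_n^2/k}-1\big). \tag{5}$$

Let $k\to\infty$, and then optimize over $t$. ∎

**Proof of Corollary 3.** We recall two classical facts.

First, among $0,t,\dots,nt$, two points are within $1/(n+1)$ of each other modulo 1. So $\mathrm{ML}(1,\dots,n)\le1/(n+1)$, and $t=1/(n+1)$ gives equality.

Second, the set $\{t:\|t\sigma_j\|<\eta\}$ has density $2\eta$. If $\eta<1/(2n)$, then $n$ such sets cannot cover $(0,\infty)$. So $\mathrm{ML}(\sigma)\ge1/(2n)$.

All three parts now follow from Theorem 2, since $\cos(\pi x)$ is strictly decreasing on $[0,1/2]$. ∎

**Proof of Proposition 4.** Rescale so that $a=1$.

If $\eta\sigma_j\le1/4$, then $t\sigma_j\in[\eta,1/2]$, so $\|t\sigma_j\|\ge\eta$. Otherwise $t\sigma_j$ is uniform on an interval of length $X>1/4$, and

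$$\Pr\big(\|t\sigma_j\|<\eta\big)\le\frac{2\eta(X+1)}{X}\le10\eta.$$

Thus $\min_j\|t\sigma_j\|\ge\eta$ with probability at least $1-10n\eta=1/2$. On this event, (1) and (5) give

$$\rho\le1-4\eta^2+\tfrac12\big(e^{\pi^2\eta^2/4}-1\big)\le1-2\eta^2=1-\frac1{200n^2}.\qquad∎$$

## Appendix D Analysis per Gradient Evaluation

Let $k\ge2$ and $p=k/2$, and define

$$B(z)=\frac{pz}{\sqrt{1+(p^2-1)z^2}}.$$

This function is concave on $[0,1]$, with $B(0)=0$ and $B(1)=1$. In particular, $B(z)\ge z$ there.

**Lemma 10.** *For $0<u\le v$, we have $N(u)\le(1+G(v))\,B(u/v)$.*

*Proof.* For $k\in\{2,3\}$, we have $N(u)=N(v)\,u/v\le(1+G(v))\,u/v$, which suffices.

Let $k\ge4$. For $w\ge0$, Bernoulli's inequality and Cauchy–Schwarz give

$$(1+G(w))\,G'(w)\ge p\,(2+pw)\big(1+(p-1)w\big)\ge\big(p+\sqrt{2p(p-1)}\big)^2w\ge(2p-1)^2w.$$

Integrating from $u$ to $v$,

$$(1+G(v))^2\ge(1+G(u))^2+(2p-1)^2(v^2-u^2).$$

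Suppose first that $u\le u_\pi$. We may assume $N(u)>0$. We know that $N(u)\le1+G(u)$, and Lemma 7 gives $N(u)\le Cu=p(2p-1)u$. Therefore

$$(1+G(v))^2\ge N(u)^2\Big(1+\frac{v^2-u^2}{p^2u^2}\Big)=\frac{N(u)^2}{B(u/v)^2}.$$

Now suppose $u_\pi<u\le v$. The inequality $1+G(w)\le(1+G(v))B(w/v)$ holds at $w=u_\pi$ by the previous case, and at $w=v$ trivially. Its left side is convex in $w$ and its right side is concave, so it holds at $w=u$. Finish with $N\le1+G$. ∎

**Proof of Theorem 5.** Since $\rho<1$, we have $k\ge2$ and $0<\alpha<1$. Put $u=\gamma^2\sigma_1^2$ and $v=\gamma^2\sigma_n^2$. The real part at the lowest frequency and the triangle inequality at the highest give

$$\alpha N(u)\ge1-\rho,\qquad\alpha(1+G(v))\le1+\rho.$$

By Lemma 10,

$$\Big(\frac{1+\rho}{1-\rho}\Big)^2\ge\frac1{B(\kappa^{-2})^2}=1+\frac{4(\kappa^4-1)}{k^2}.$$

This rearranges to the first claim.

The lower bound on $\rho^{1/k}$ is trivial if $\kappa=1$ or $\rho\ge1$. Otherwise the first claim forces $\rho>0$, and we write $\rho=e^{-k\lambda}$ with $\lambda>0$. Then

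$$k\sinh\lambda\le2\sinh\frac{k\lambda}2=\frac{1-\rho}{\sqrt\rho}\le\frac{k}{\sqrt{\kappa^4-1}}.$$

So $\tanh\lambda\le\kappa^{-2}$, which is equivalent to $e^{-2\lambda}\ge(\kappa^2-1)/(\kappa^2+1)$.

For the stated tunings with $k=2$,

$$\mu(\gamma\sigma)=1-\alpha\gamma^2\sigma^2+2i\alpha\gamma\sigma\ \longrightarrow\ 1-\frac{2\sigma^2}{\sigma_1^2+\sigma_n^2}.$$

Hence $\rho\to(\kappa^2-1)/(\kappa^2+1)$. ∎

## Appendix E Proof of Theorem 6

We reduce from Label Cover. An instance consists of a bipartite graph $(V_1,V_2,E)$, a label set $[s]$, and maps $\pi_e:[s]\to[s]$ for $e\in E$. A labeling *satisfies* $e=(v,w)$ if $\pi_e$ sends the label of $v$ to the label of $w$.

**Label Cover theorem** (Arora et al., 1998; Raz, 1998). *For every $\xi>0$ there is $s$ for which it is NP-hard to distinguish* YES *instances, where some labeling satisfies every edge, from* NO *instances, where every labeling satisfies less than a $\xi$ fraction of the edges.*

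We will force each variable close to a rational with bounded denominator. The prime factors of that denominator then give a short list of labels.

### E.1 Forcing a Rational Value

Fix integers $Q\ge2$ and $I\ge1$, and put $R=6sQ$. Let $\mathcal D$ be a set of at most $s$ odd positive integers, each with a prime factor larger than $s$. Call $j$ *admissible* if $1\le j\le(s+1)R$ and no element of $\mathcal D$ divides $j$. Define

$$J(\mathcal D)=\{2^ij:\ 0\le i\le I,\ j\text{ admissible}\}.$$

**Lemma 11.** *Let $x\in\mathbb R$.*

1. *If $x$ is rational with reduced denominator $d\in\mathcal D$, then $\|mx\|\ge1/d$ for all $m\in J(\mathcal D)$.*
2. *If $\|mx\|\ge1/Q$ for all $m\in J(\mathcal D)$, then $x$ is within $2^{-I}$ of a rational whose reduced denominator is at most $Q$ and is divisible by an element of $\mathcal D$.*

*Proof.* Part 1 holds because $d$ is odd, and so divides no element of $J(\mathcal D)$.

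For part 2, let $a/q$ and $a'/q'$ be consecutive Farey fractions of order $R$ that enclose $x$, named so that $q\le q'$. Then $\gcd(q,q')=1$ and $q+q'>R$, and the two fractions differ by $1/(qq')$. Hence

$$|qx-a|\le\frac1{q'}<\frac2R,\qquad|q'x-a'|\le\frac1q,\qquad(qx-a)(q'x-a')\le0.$$

A prime larger than $s$ divides at most one of the numbers $q'+lq$ with $0\le l\le s$. There are $s+1$ such numbers, so one of them, say $j$, is admissible. Because the two errors have opposite signs,

$$\frac1Q\le\|jx\|\le\max\Big(\frac1q,\frac{2s}R\Big).$$

Since $2s/R<1/Q$, this forces $q\le Q$. Also $\|qx\|<2/R<1/Q$, so $q$ is not admissible. Thus an element of $\mathcal D$ divides $q$.

This argument used only admissible multiples of $x$, so it also applies to $2^ix$ for each $0\le i\le I$. We obtain rationals $r_i$ with denominators $q_i\le Q$ and $|2^ix-r_i|<2/(q_iR)$, where $r_0=a/q$. Then

$$|2r_i-r_{i+1}|<\frac4{q_iR}+\frac2{q_{i+1}R}\le\frac{6Q}{R\,q_iq_{i+1}}\le\frac1{q_iq_{i+1}}.$$

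So $r_{i+1}=2r_i$ for all $i<I$. It follows that $|x-r_0|=2^{-I}|2^Ix-r_I|<2^{-I}$. ∎

### E.2 From Label Cover to Linear Forms

Let $D=\lceil3/\varepsilon\rceil$ and $\xi=D^{-2}$, and take $s$ from the Label Cover theorem. Constants below may depend on $\varepsilon$.

Consider an instance of size $S=|V_1|+|V_2|+|E|$. We may assume that $S$ is larger than any fixed constant. By the prime number theorem, we can choose $2s$ distinct primes $p_1,\dots,p_s,p'_1,\dots,p'_s$ in $[S,2S]$. Put

$$Q=S^D,\qquad\Pi=\prod_ap_a^D,\qquad\Pi'=\prod_b(p'_b)^D,$$

and let $I$ be the least integer with $2^I>(\Pi+\Pi'+1)Q^3$. Thus $I=O(\log S)$.

Introduce a real variable $x_v$ for each vertex, and the following linear forms:

- $m\,x_v$, for $v\in V_1$ and $m\in J(\{p_a:a\in[s]\})$;
- $m\,x_w$, for $w\in V_2$ and $m\in J(\{p'_b:b\in[s]\})$;
- $m\,(\Pi'x_v+\Pi x_w)$, for $e=(v,w)\in E$ and $m\in J(\{p_a\,p'_{\pi_e(a)}:a\in[s]\})$.

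There are $O(SQ\log S)$ forms. Repeat one of them until there are exactly $n=S^{D+2}$. Each form has nonnegative integer coefficients, whose sum lies between $1$ and

$$W=2^I(s+1)R\,(\Pi+\Pi')=S^{O(1)}.$$

*YES instances.* Take a labeling that satisfies every edge. Set $x_v=1/p_a$ if $v\in V_1$ has label $a$, and $x_w=1/p'_b$ if $w\in V_2$ has label $b$. On an edge, $\Pi'x_v+\Pi x_w$ has reduced denominator $p_ap'_b$ with $b=\pi_e(a)$. By Lemma 11(1), every form is at distance at least $1/(4S^2)$ from $\mathbb Z$.

*NO instances.* Suppose, for contradiction, that at some point $x$ every form is at distance at least $1/Q$ from $\mathbb Z$. Lemma 11(2) gives rationals $r_v$ within $2^{-I}$ of each $x_v$. It also gives rationals $r_e$ within $2^{-I}$ of each $\Pi'x_v+\Pi x_w$. Their reduced denominators $q_v$ and $q_e$ are at most $Q$.

The rational $r_e-\Pi'r_v-\Pi r_w$ has denominator at most $Q^3$. Its absolute value is at most $(\Pi+\Pi'+1)2^{-I}<Q^{-3}$. Hence

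$$r_e=\Pi'r_v+\Pi r_w.$$

By Lemma 11(2), $p_a\,p'_{\pi_e(a)}$ divides $q_e$ for some $a$. The exponent of $p_a$ in $q_w\le S^D$ is at most $D$, so the denominator of $\Pi r_w$ is coprime to $p_a$. Therefore $p_a\mid q_v$. Symmetrically, $p'_{\pi_e(a)}\mid q_w$.

Give each $v\in V_1$ the list $\{a:p_a\mid q_v\}$, and each $w\in V_2$ the list $\{b:p'_b\mid q_w\}$. Every list has between $1$ and $D$ elements, and every edge has a satisfying pair in its two lists. Independent uniform choices from the lists satisfy each edge with probability at least $D^{-2}=\xi$. So some labeling satisfies at least a $\xi$ fraction of the edges, a contradiction.

### E.3 From Linear Forms to Frequencies

Number the vertices $1,\dots,\nu$. Put $M=8S^2W$ and $\lambda_v=1+M^{-v}$. To the form $\sum_vc_vx_v$, assign the frequency

$$\sigma_c=\sum_vc_v\lambda_v\in[1,2W].$$

Thus $\kappa\le2W=n^{O(1)}$. Multiplying all frequencies by $M^\nu$ gives integers of polynomial bit length and changes neither $\mathrm{ML}$ nor $\kappa$. We analyze the unscaled frequencies.

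For any $t$, the number $t\sigma_c$ is the value of the form at the point $x_v=t\lambda_v$. So NO instances satisfy

$$\mathrm{ML}(\sigma)\le\frac1Q=n^{-1+2/(D+2)}\le n^{-1+\varepsilon}.$$

In a YES instance, take the point $x\in[0,1)^\nu$ constructed above, and the integer

$$t=\sum_v\lfloor Mx_v\rfloor\,M^{v-1}.$$

The fractional part of $t\lambda_v$ equals that of $t/M^v$, which is within $1/M$ of $x_v$. Hence

$$\mathrm{ML}(\sigma)\ge\frac1{4S^2}-\frac WM=\frac1{8S^2}\ge S^{-3}=n^{-3/(D+2)}\ge n^{-\varepsilon}.$$

This proves part 1.

For part 2, Theorem 2, inequality (1) and $1-\cos x\le x^2/2$ give

$$4\,\mathrm{ML}^2\le1-\rho^\star\le\tfrac{\pi^2}2\,\mathrm{ML}^2.$$

Apply part 1 with $\varepsilon/3$ in place of $\varepsilon$, taking $n$ large.

For part 3, run the supposed rule on the instances of part 2 with $\varepsilon/2$ in place of $\varepsilon$. On YES instances, it returns a tuning with $\rho\le1-n^{-2+\varepsilon}$ with probability at least $1/2$. On NO instances, every tuning has $\rho\ge1-n^{-2+\varepsilon/2}$.

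These two outcomes can be distinguished in polynomial time. Reject the tuning if $\alpha=0$. Otherwise, compute each $(1+i\gamma\sigma_j)^k$ by repeated squaring, with relative precision $\alpha/(kn^{10})$ per operation. Reject as soon as an intermediate power exceeds $4/\alpha$ in modulus, since then $\rho>1$. If this never happens, all numbers have polynomial bit length and we obtain $\rho$ to additive error below $n^{-3}$. The rule would therefore place an NP-hard problem in RP. ∎
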